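# M-SERPT Approximates Every Upper Percentile of Queue Length in the M/G/1 with Unknown Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive scheduling of an M/G/1 queue when the goal is to keep the number of jobs small with high probability. With known job sizes, SRPT minimizes every percentile of this number at once. With unknown sizes, the Gittins policy minimizes its mean, but we show that in general no policy minimizes every percentile.

We prove that the *monotonic SERPT* (M-SERPT) policy of Scully, Harchol-Balter, and Scheller-Wolf comes within a constant factor from the median upward. For every job size distribution and every load below 1, each such percentile of M-SERPT's stationary queue length is at most $C$ times that of any policy that does not see job sizes. The competing policy may be tuned to the percentile. The constant is universal but large: our proof gives $C=40000$. For the exponential decay rate of the tail, we show that M-SERPT's worst-case approximation ratio is between 4 and 6, and that it tends to 4 as the decay rate tends to 0.

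## 1 Introduction

When job sizes are known, the *shortest remaining processing time* (SRPT) policy minimizes the number of jobs in a single-server queue at every moment [13]. This is much stronger than minimizing mean response time. Whether one cares about the average backlog or about the memory needed to hold the backlog 99.99% of the time, the same policy is best.

When only the size distribution is known, the *Gittins* policy minimizes the mean number of jobs in the M/G/1 [1]. Much less is known about the distribution of that number.

- *Foreground-background* (FB) stochastically minimizes it if the hazard rate is decreasing [10].
- *First-come, first-served* (FCFS) does so if the hazard rate is increasing [10].
- *Processor sharing* (PS) makes it geometric for every size distribution.

Each of these policies can be arbitrarily far from optimal, even in the mean [17, Appendix A]. This raises a question:

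> With unknown job sizes, is there a *single* policy that is within a constant factor of optimal for all high percentiles of queue length, for every job size distribution?

### 1.1 Challenges

A guarantee for the mean says little about percentiles. For finite-variance Pareto sizes at fixed load, FCFS is within a constant factor of the optimal mean. Yet its queue length has a polynomial tail, while that of PS has a geometric tail.

We also lose the usual benchmark. The policy that minimizes a given percentile is unknown, so we must compare against all policies directly. Finally, the percentile, the load, and the distribution may vary together, so neither heavy-traffic limits nor large deviations suffice.

### 1.2 One Policy for All Upper Percentiles: M-SERPT

M-SERPT [17] ranks each job by the largest expected remaining size it has had so far, and serves the job of least rank. It was designed for mean response time and does not depend on the load.

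Call a policy *blind* if it does not see job sizes, and write $N_\pi$ for the stationary number of jobs under policy $\pi$. We prove that for every blind $\pi$,
$$
\mathbf P\{N_{\mathsf{MS}}>Cn\}\le \mathbf P\{N_\pi>n\}\qquad\text{whenever }\mathbf P\{N_\pi>n\}\le\tfrac12 .
$$
The only assumption on the job size distribution is that the queue is stable.

### 1.3 Contributions

- We prove the inequality above with $C=40000$ (Sections 4 and 5).
- We deduce that M-SERPT is a constant-factor approximation among blind policies for all $L^p$ norms of queue length, with a constant independent of $p\ge1$ (Section 6.1).
- We show that no blind policy has a tail decay rate more than 6 times M-SERPT's. The factor improves to $4+o(1)$ as the decay rate tends to 0 (Section 6.2).
- We show that this 4 is tight, and that in some queues no blind policy is stochastically minimal (Section 7).

We do not prove a factor-$C$ bound for percentiles below the median (Section 8).

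### 1.4 Related Work

The closest work is that of Scully, Harchol-Balter, and Scheller-Wolf [17], who prove that M-SERPT is a 5-approximation for mean response time. Scully, Grosof, and Harchol-Balter [15] obtain a factor of 2 in heavy traffic for a class of finite-variance distributions, also with multiple servers. By Little's law, both results concern $\mathbf E[N]$. Our constant is far worse, but our guarantee covers the whole upper half of the distribution of $N$.

The distributional optimality results we know of for unknown sizes require shape assumptions. These include the results of Righter and Shanthikumar [10] above. Similarly, Nuyens [9] bounds FB's maximum queue length for log-convex densities. A separate literature studies the asymptotic tail of *response time* [18, 20], which behaves differently: with heavy-tailed sizes it is heavy under every policy.

Our proof uses several known ideas.

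- Bounding the number of jobs by a weighted sum of truncated workloads follows the work integral identity of [14]. See also [2].
- The exponential workload bounds are due to Kingman [5] and Ross [11].
- Splitting the past into independent pieces at nested busy periods appears in [4]. Schassberger [12] gives a related description of FB.
- One of our lower bounds uses the Moore–Hodgson algorithm [8]. It is a distributional counterpart of a bound on the mean due to Wierman, Harchol-Balter, and Osogami [19].

## 2 System Model and Preliminaries

Jobs arrive at rate $\lambda$ and have i.i.d. sizes distributed as $X>0$, with tail $\bar F(x)=\mathbf P\{X>x\}$ and essential supremum $x_{\max}\le\infty$. Atoms are allowed. The load is $\rho=\lambda\mathbf E[X]<1$. Preemption is free and the waiting room is unlimited. Queue length includes jobs in service. We write $a\wedge b=\min\{a,b\}$, use "increasing" in the weak sense, and set
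$$\mu=\log\frac1{1-\rho}.$$

### 2.1 Blind Policies and M-SERPT

A job's *age* is the service it has received. A *blind* policy may use $\lambda$, $\bar F$, private randomness, and the observed history of arrivals, service, and departures. It may idle or share the server. We consider policies in a stationary regime, viewed at time 0. Given the observed history, the sizes of the jobs present are independent, and a job of age $u$ has size distributed as $(X\mid X>u)$.

For $a<x_{\max}$, the SERPT and M-SERPT rank functions are
$$r_{\mathsf S}(a)=\mathbf E[X-a\mid X>a],\qquad r(a)=\sup_{u\le a}r_{\mathsf S}(u).$$
M-SERPT serves the job of least rank $r$ and breaks ties in FCFS order, in the sense of [16].

### 2.2 Truncated Workloads

Let $V_a$ be the workload at time 0 of the work-conserving queue that has the same arrivals but sizes $X\wedge a$. Following [17], put
$$\bar\rho(a)=1-\lambda\int_0^a\bar F(t)\,dt,\qquad \tau(a)=\lambda\int_0^a t\bar F(t)\,dt .$$
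Then $\mathbf P\{V_a=0\}=\bar\rho(a)$ and $\mathbf E[V_a]=\tau(a)/\bar\rho(a)$. No policy removes truncated work faster than this queue does. So if the jobs present under any policy have sizes $X_i$ and ages $u_i$, then
$$V_a\le\sum_i (X_i\wedge a-u_i)^+.\tag{2.1}$$

We need exponentially tilted versions of these quantities:
$$
\bar\rho_\theta(a)=1-\lambda\int_0^a e^{\theta t}\bar F(t)\,dt,\qquad
m(a)=\frac{\bar\rho(a)}{\lambda\bar F(a)},\qquad
g_\theta(a)=\frac{\theta\,\bar\rho_\theta(a)}{\lambda e^{\theta a}\bar F(a)} .
$$
The last two are defined for $a<x_{\max}$, and we set $m(x_{\max})=\infty$. Note that
$$m(a)=r_{\mathsf S}(a)+\frac{1-\rho}{\lambda\bar F(a)}.\tag{2.2}$$

A *cutoff* is a finite $x\in(0,x_{\max}]$. For a cutoff $x$, let $\gamma_x>0$ solve $\bar\rho_{\gamma_x}(x)=0$. This is continuous and decreasing in $x$, and tends to $\gamma_0=\infty$ as $x\to0$. For $a<x_{\max}$ and $0<\theta\le\gamma_a$,
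$$\theta m(a)\Big(1-\frac\theta{\gamma_a}\Big)e^{-\theta a}\le g_\theta(a)\le\theta m(a),\tag{2.3}$$
$$e^{\theta a}-1-\theta a\le\theta m(a).\tag{2.4}$$
Inequality (2.3) holds because $\bar\rho_\theta(a)$ is concave and decreasing in $\theta$. Its upper bound is valid for all $\theta>0$. Inequality (2.4) follows from $\bar\rho(a)\ge\lambda\int_0^a(e^{\theta t}-1)\bar F(t)\,dt$. Since $e^b-1-b\ge be^{b/2}$ for $b\ge4$, it gives
$$m(a)\ge a\,e^{\gamma_aa/2}\qquad\text{if }\gamma_aa\ge4.\tag{2.5}$$

For a cutoff $x$ and $u<x$, we have $1+g_{\gamma_x}(u)=\mathbf E[e^{\gamma_x(X\wedge x-u)}\mid X>u]$. Define
$$w(x)=\max_{u<x}g_{\gamma_x}(u),\qquad \kappa=\inf_{\text{cutoffs }x}w(x),\qquad \eta=\log(1+\kappa).$$
The maximum exists because $g_{\gamma_x}$ is right-continuous, jumps only upward, and tends to 0 at $x$.

**Lemma 2.1.** *Let $x$ be a cutoff, let $\gamma=\gamma_x$, and suppose $\mathbf E[X\wedge x-u\mid X>u]\le R$ for all $u<x$.*

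- *(a) If $0\le\theta<1/R$ and $u<x$, then $\mathbf E[e^{\theta(X\wedge x-u)}\mid X>u]\le1/(1-\theta R)$. Hence $1/(1+w(x))\ge1-\gamma R$.*
- *(b) For $t\ge0$, we have $e^{-\gamma t}/(1+w(x))\le\mathbf P\{V_x>t\}\le e^{-\gamma t}$.*
- *(c) $\mathbf E[V_x]\le1/\gamma\le\mathbf E[V_x]+R$.*
- *(d) If $\gamma R\le1/8$ and $\mathcal E$ is an event of probability at least $1/2$, then $\mathbf E[V_x\mid\mathcal E]\ge1/(16\gamma)$.*

*Proof.* See Appendix A.

Combining (2.1), part (b), and $1+w(x)\le e^{\gamma_xx}$ shows that every policy satisfies
$$\mathbf P\{N_\pi>n\}\ge\mathbf P\{V_x>nx\}\ge e^{-\gamma_xx(n+1)}.\tag{2.6}$$

## 3 Key Ideas

### 3.1 Monotonicity Gives Independence

Rounding M-SERPT's rank function gives a policy with finitely many priority *levels*. Because a job's priority never improves, the busy periods of these levels are nested. They divide the jobs present into independent *clusters*, one per level. Cluster $j$ is nonempty with some probability $p_j$, and $\sum_jp_j\le\mu$.

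For a level covering the ages from $y$ to $z$, one number, $k_j=\gamma_zm(y)$, controls the cluster. A nonempty cluster has one job, plus an excess with an exponential tail of scale $O(1/\log(1+k_j))$.

### 3.2 Three Causes of a Long Queue

It follows that, except with probability $\delta$, M-SERPT's queue length is at most a constant times the sum of three terms:

1. the $(1-\delta/2)$-quantile of the number of nonempty clusters;
2. the typical total excess, $\mu+\sum_jp_j/k_j$;
3. the size of one unusually large cluster, $\log(2/\delta)/\min_j\log(1+k_j)$.

### 3.3 Why No Blind Policy Avoids Them

Suppose some blind policy has $\mathbf P\{N_\pi>n\}=\delta\le1/2$, with $n\ge1$. We show that each term is $O(n)$.

For the first term, we reverse time, so that unfinished jobs become late jobs in a deadline problem. For the second, we build a weighted sum of workloads to which each job contributes at most 1 in expectation. For the third, we show that $\log(2/\delta)=O(\eta n)$, and that every level of M-SERPT has $\log(1+k_j)\ge\eta/4$. This last fact, which follows from Lemma 5.3, is where the choice of rank function matters most.

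## 4 Levels and Clusters

### 4.1 Defining Levels and Clusters

Fix thresholds $0=a_0<\dots<a_J\le x_{\max}$. *Level* $j$ consists of the ages in $[a_{j-1},a_j)$. The *level policy* gives preemptive priority to lower levels and uses FCFS within each level. Ages from $a_J$ onward have the lowest priority. This is a multilevel policy in the sense of Kleinrock [6]. Under it, (2.1) is an equality at every threshold.

Let $\sigma_j$ be the start of the busy period of $V_{a_j}$ that contains time 0, with $\sigma_j=0$ if $V_{a_j}=0$. Then $0=\sigma_0\ge\dots\ge\sigma_J$. *Cluster* $j$ is the set of jobs present at time 0 that arrived in $[\sigma_j,\sigma_{j-1})$. Its size is $K_j$. If $a_J=x_{\max}$, the clusters contain all jobs present.

When discussing level $j$, we write $y=a_{j-1}$ and $z=a_j$. We let
$$p_j=1-\bar\rho(z)/\bar\rho(y),$$
and we let $Y_j$ have density proportional to $\bar F$ on $(y,z)$. Since $p_j\le\log(\bar\rho(y)/\bar\rho(z))$, we have $\sum_jp_j\le\mu$.

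### 4.2 Cluster Bounds

**Definition 4.1.** An age $a\le x_{\max}$ *admits* $(\theta,\beta)\in[0,\infty)^2$ if
$$\lambda\big(\mathbf E[e^{\theta(X\wedge a)+\beta\mathbf 1(X>a)}]-1\big)\le\theta.$$

For $a<x_{\max}$, this is equivalent to $e^\beta-1\le g_\theta(a)$. For $a=x_{\max}$, it holds whenever $\bar\rho_\theta(a)\ge0$. The pairs admitted by $a$ form a convex set containing the origin.

**Lemma 4.2.** *Under any level policy, $K_1,\dots,K_J$ are independent and $\mathbf P\{K_j>0\}=p_j$. Suppose $y$ admits $(\theta,\beta)$ and $z$ admits $(\theta',\beta')$, where $\theta\le\alpha\theta'$ and $\beta\le\alpha\beta'$ for some $\alpha\in(0,1)$. Then*
$$\mathbf E[e^{\beta(K_j-1)}\mid K_j>0]\le\frac{\mathbf E[e^{\theta Y_j}]}{1-\alpha}.$$

*Proof.* **Step 1 (independence).** Jobs that arrived before $\sigma_{j-1}$ are not served between $\sigma_{j-1}$ and 0. So $K_j$ is determined by the history before $\sigma_{j-1}$, while $K_1,\dots,K_{j-1}$ are determined by the arrivals in $[\sigma_{j-1},0]$.

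For $t>0$, the event $\sigma_{j-1}=-t$ requires two things: the $y$-truncated queue is empty just before $-t$, and an arrival at $-t$ starts a busy period that lasts past 0. These concern disjoint parts of a Poisson process. Hence, by the Mecke formula, given $\sigma_{j-1}$ and the arrivals in $[\sigma_{j-1},0]$, the earlier history is a stationary history conditioned on $V_y=0$. This is also true when $\sigma_{j-1}=0$.

Independence follows. Moreover, $K_j$ is distributed as the number of jobs present from the current busy period of $V_z$, conditioned on $V_y=0$. In particular, $\mathbf P\{K_j=0\}=\bar\rho(z)/\bar\rho(y)$.

**Step 2 (contents of a cluster).** On $\{V_y=0<V_z\}$, the job in service is in level $j$. Tag it. Jobs pass through age $t$ at rate $\lambda\bar F(t)$, so by Campbell's formula its age is distributed as $Y_j$. Independently of that age, the arrivals before and after it are those seen by a typical arrival.

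Suppose the tagged job found $z$-truncated workload $V$, and that $M$ jobs larger than $z$ had already arrived in that busy period. It reaches age $Y_j$ at the end of a $y$-truncated busy period with initial work $V+Y_j$. Let $L$ count the arrivals larger than $y$ in that period. The other jobs in the cluster are exactly these $M+L$ jobs.

**Step 3 (two supermartingales).** Let $A_a(t)$ be the $a$-truncated work arriving in time $t$, and let $L_a(t)$ count the arrivals larger than $a$. If $a$ admits $(\theta,\beta)$, then $\exp(\theta(A_a(t)-t)+\beta L_a(t))$ is a supermartingale.

Run this forward with $a=y$ and stop at the end of the busy period in Step 2. This gives $\mathbf E[e^{\beta L}\mid V,M,Y_j]\le e^{\theta(V+Y_j)}$.

Now run it backward from the tagged arrival, with $a=z$ and parameters $(\theta',\beta')$. At the start of the busy period its value is $e^{\theta'V+\beta'M}$. The maximal inequality gives $\mathbf P\{\theta'V+\beta'M>t\}\le e^{-t}$, so $\mathbf E[e^{\theta V+\beta M}]\le1/(1-\alpha)$. Combining the two bounds proves the claim. ∎

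### 4.3 Rounding M-SERPT

**Definition 4.3.** Let $1<\omega\le4/3$. An *$\omega$-rounding* is a level policy with finite thresholds such that

- each level has $r_{\mathsf S}(y)=r(y)$, and $r_{\mathsf S}(u)\le\omega r(y)$ for all $u<z$;
- each threshold $a_j$ has $m(u)\le m(a_j)$ for all $u\le a_j$.

**Lemma 4.4.** *There is a sequence of $\omega$-roundings with $\omega\to1$ along which, almost surely, $N_{\mathsf{MS}}\le\liminf\sum_jK_j$.*

*Proof.* See Appendix A.

By Fatou's lemma, tail and moment bounds that hold uniformly along this sequence also hold for M-SERPT.

## 5 Upper Bound on M-SERPT's Percentiles

**Theorem 5.1.** *Let $C=40000$. In any M/G/1 queue with $\rho<1$, for any blind policy $\pi$ and any integer $n\ge0$ with $\mathbf P\{N_\pi>n\}\le1/2$,*
$$\mathbf P\{N_{\mathsf{MS}}>Cn\}\le\mathbf P\{N_\pi>n\}.$$

*Proof.* See Section 5.4.

Throughout this section we fix an $\omega$-rounding and write
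$$k_j=\gamma_z\,m(y),\qquad \Sigma=\sum_j\frac{p_j}{k_j},\qquad h(k)=\frac{k}{4(1+\sqrt k)}.$$
Note that $k_j\le\gamma_ym(y)$ and $k_j\le\gamma_zm(z)$. The function $h$ is increasing and satisfies
$$(1+h(k))^6\ge1+k.\tag{5.1}$$
To check this, put $s=\sqrt k$. Then $6h+15h^2+20h^3-k$ is a positive multiple of $8-9s^2-s^3+5s^4$, which is at least $8-9.5s^2+4.5s^4>0$.

### 5.1 Properties of M-SERPT Thresholds

**Lemma 5.2.** *Let $a<x_{\max}$, $0<k\le\gamma_am(a)$, and $0<t\le k/2$. Then*
$$g_{t/m(a)}(a)\ge\frac{t(1-t/k)}{1+2t/\sqrt k}.$$
*Moreover, any cutoff $a$ admits $(\gamma_a/2,\ \log(1+h(k)))$ whenever $k\le\gamma_am(a)$.*

*Proof.* Let $b=ka/m(a)$. By (2.4), $e^b-1-b\le k$. So $b\le\sqrt{2k}$, and $e^b\le1+\sqrt{2k}+k\le(1+\sqrt k)^2$. Therefore
$$e^{ta/m(a)}\le(1+\sqrt k)^{2t/k}\le1+2t/\sqrt k,$$
and (2.3) gives the first claim.

The second claim is immediate if $a=x_{\max}$. Otherwise, apply the first claim with $k=\gamma_am(a)$ and $t=k/2$, and use the monotonicity of $h$. ∎

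**Lemma 5.3.** *Every threshold $a$ has $\gamma_am(a)\ge\kappa$, and every level has*
$$k_j\ge\frac{\kappa}{\omega^2\sqrt{1+\kappa}}.$$

*Proof.* For a threshold $0<a<x_{\max}$, (2.3) and Definition 4.3 give $\kappa\le w(a)\le\gamma_am(a)$. At the other thresholds, $\gamma_am(a)=\infty$.

Now fix a level and let $R=r(y)$. Lemma 2.1(a), applied at $z$ with bound $\omega R$, gives
$$\gamma_z\,\omega R\ge\frac\kappa{1+\kappa}.\tag{5.2}$$

We may assume $k_j<\kappa/\omega$. Take any $\theta$ with $\gamma_z\le\theta<\kappa/(\omega m(y))$. Then $\theta=\gamma_x$ for some cutoff $x\le z$, so some $u<z$ has $g_\theta(u)\ge\kappa$. We must have $u>y$, because $g_\theta\le\theta m(y)<\kappa$ on $[0,y]$.

Let $d=\mathbf E[X\wedge u-y\mid X>y]$ and $\zeta=\bar F(u)/\bar F(y)$. From $R=d+\zeta r_{\mathsf S}(u)$ we get $d\le R$ and $\zeta\ge(1-d/R)/\omega$. The definition of $g_\theta$ gives the identity
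$$1+g_\theta(y)=\mathbf E[e^{\theta(X\wedge u-y)}\mid X>y]+\zeta e^{\theta(u-y)}g_\theta(u).$$
By Jensen's inequality and $u-y\ge d$,
$$1+\theta m(y)\ge e^{\theta d}\Big(1+\frac\kappa\omega\Big(1-\frac dR\Big)\Big)\ge\min\Big\{1+\frac\kappa\omega,\ e^{\theta R}\Big\}.$$
The last step holds because the middle expression is log-concave in $d\in[0,R]$.

Since $\theta m(y)<\kappa/\omega$, the minimum must be $e^{\theta R}$, and so $e^{\theta R}\le1+\kappa$. Letting $\theta\uparrow\kappa/(\omega m(y))$ yields
$$\frac{\kappa R}{\omega m(y)}\le\log(1+\kappa)\le\frac\kappa{\sqrt{1+\kappa}}.$$
Thus $m(y)\ge R\sqrt{1+\kappa}/\omega$. Combining this with (5.2) finishes the proof. ∎

### 5.2 Cluster Size Bound

We first bound $Y_j$. Let
$$\hat a=z\wedge\inf\{t:\bar F(t)\le\bar F(y)/2\}.$$
Call the level *short* if $\hat a=z$ and *long* otherwise. We have $\bar\rho(y)\ge\bar\rho(z)\ge\gamma_z\tau(z)\ge\gamma_z\lambda\bar F(y)\hat a^2/4$, so
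$$\hat a\le2m(y)/\sqrt{k_j}.\tag{5.3}$$

In a short level, $Y_j\le\hat a$. In a long level,
$$r(y)\le\hat a+r_{\mathsf S}(\hat a)/2\le\hat a+\tfrac23r(y),$$
so $\omega r(y)\le4\hat a$. The hazard rate of $Y_j$ at $t\in(y,z)$ is then at least $1/r_{\mathsf S}(t)\ge1/(4\hat a)$. Since $y\le\hat a$, both cases give
$$\mathbf E[e^{\theta Y_j}]\le\frac{e^{\theta\hat a}}{1-4\theta\hat a}\qquad\text{for }0\le\theta<\frac1{4\hat a}.\tag{5.4}$$

**Lemma 5.4.** *For all $t\ge0$,*
$$\mathbf P\Big\{\sum_j(K_j-1)^+>72(\mu+\Sigma)+t\Big\}\le e^{-\eta t/288}.$$

*Proof.* Fix a level. Put $h=h(k_j)$, $\beta_j=\frac1{72}\log(1+k_j)$, and $\theta=h/(6m(y))$. We have $h\le\min\{k_j,\sqrt{k_j}\}/4$. By (5.1), $12\beta_j\le\log(1+h)$. We use these facts as follows.

- Lemma 5.2 with $k=k_j$ gives $g_\theta(y)\ge h/12\ge e^{\beta_j}-1$. So $y$ admits $(\theta,\beta_j)$.
- Lemma 5.2 also shows that $z$ admits $(\gamma_z/2,12\beta_j)$. In addition, $\theta\le\gamma_z/24$.
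- By (5.3), $\theta\hat a\le1/12$.

Lemma 4.2 with $\alpha=1/12$, together with (5.4), now gives
$$\mathbf E[e^{\beta_j(K_j-1)}\mid K_j>0]\le\tfrac{12}{11}\cdot\tfrac32\,e^{1/12}\le2.$$

By Lemma 5.3 and $\omega^2\le2$, we have $1+k_j\ge1+\sinh(\eta/2)\ge e^{\eta/4}$. So $\beta=\eta/288$ is at most every $\beta_j$. Jensen's inequality gives
$$\mathbf E[e^{\beta(K_j-1)^+}]\le1+p_j(2^{\beta/\beta_j}-1)\le e^{\beta p_j/\beta_j}.$$
Finally, $1/\beta_j\le72(1+1/k_j)$. Independence and Markov's inequality complete the proof. ∎

### 5.3 Bounds for an Arbitrary Blind Policy

In this subsection, $\pi$ is blind, $n\ge1$, and $\delta=\mathbf P\{N_\pi>n\}\le1/2$. The event $\mathcal E=\{N_\pi\le n\}$ has probability at least $1/2$ and is determined by the observed history.

**Lemma 5.5.** *We have $\mu\le7(n+1)$ and $\delta\ge\big(\frac{\mu}{64(n+1)}\big)^{2(n+1)}$.*

*Proof.* See Appendix A.

**Lemma 5.6.** *We have $\Sigma\le12\mu+22n$.*

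*Proof.* Let $\phi_j=1/(\omega r(a_{j-1}))$, which is decreasing in $j$, and set $\phi_{J+1}=0$. Let $W_j=\mathbf E[V_{a_j}]$ and $v_j=\phi_jW_j$. Lemma 2.1 applies at $a_j$ with $R=1/\phi_j$. Part (c) and $m(y)\ge r(y)$ give
$$1/k_j\le\omega(v_j+1).$$

Since $\tau$ is increasing, $W_{j-1}\le(1-p_j)W_j$. Hence
$$p_j(v_j-8)^+\le(\phi_jW_j-8)^+-(\phi_jW_{j-1}-8)^+.$$
Summing over $j$ and collecting the two terms that contain each $W_j$ gives
$$\sum_jp_j(v_j-8)^+\le\sum_{j:\,v_j>8}(\phi_j-\phi_{j+1})W_j=\mathbf E[\Phi],
\qquad\text{where}\quad \Phi=\sum_{j:\,v_j>8}(\phi_j-\phi_{j+1})V_{a_j}.$$

If $v_j>8$, then $\gamma_{a_j}/\phi_j\le1/v_j<1/8$. So Lemma 2.1(c) and (d) give $\mathbf E[\Phi\mid\mathcal E]\ge\mathbf E[\Phi]/16$.

On the other hand, apply (2.1) under $\pi$. Given the observed history, a job of age $u$ contributes to the resulting bound on $\Phi$ an expected amount of at most
$$r_{\mathsf S}(u)\sum_{j:\,a_j>u}(\phi_j-\phi_{j+1})\le1.$$
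So $\mathbf E[\Phi\mid\mathcal E]\le n$. We conclude that $\sum_jp_jv_j\le8\mu+16n$, and thus $\Sigma\le\frac43(9\mu+16n)$. ∎

**Lemma 5.7.** *We have $\log(2/\delta)\le85\,\eta n$.*

*Proof.* **Step 1 (a lower bound on $\eta$).** Let $x$ be a cutoff, and write $\gamma=\gamma_x$ and $w=w(x)$. Since $e^v\ge1+v$, Lemma 2.1 applies with $R=w/\gamma$. If $w\le1/8$, part (d) and (2.1) give
$$\frac1{16\gamma}\le\mathbf E[V_x\mid\mathcal E]\le\frac{nw}\gamma.$$
So $w\ge1/(16n)$ for every cutoff. Hence $\kappa\ge1/(16n)$ and $\eta\ge1/(17n)$.

**Step 2 (the case $\kappa<1/8$).** Choose $x$ with $w\le2\kappa$. By (2.1) and Lemma 2.1(a),
$$\mathbf E[e^{2\gamma V_x}\mid\mathcal E]\le(1-2w)^{-n}\le e^{4wn}.$$
With Lemma 2.1(b), this gives
$$\tfrac45e^{-\gamma t}\le\mathbf P\{V_x>t\}\le\delta+e^{4wn-2\gamma t}.$$
Choose $t$ so that $e^{-\gamma t}=\frac25e^{-4wn}$. Then $\delta\ge\frac4{25}e^{-4wn}$. Since $4w\le8\kappa\le9\eta$, Step 1 gives $\log(2/\delta)\le3+9\eta n\le60\eta n$.

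**Step 3 (the case $\kappa\ge1/8$).** Let $b$ be the infimum of $\gamma_xx$ over cutoffs. We claim that $b\le2\eta+4$. We may assume $b\ge4$.

For any cutoff $x$, let $u=1/\gamma_x$. Then $u\le x/4$ and $\gamma_x/\gamma_u=1/(\gamma_uu)\le1/4$. By (2.3) and (2.5),
$$w(x)\ge g_{\gamma_x}(u)\ge\frac3{4e}\cdot\frac{m(u)}u\ge e^{b/2-2}.$$
Taking the infimum over $x$ proves the claim.

By (2.6), $\delta\ge e^{-2bn}$. Since $\eta\ge1/9$, we get $\log(2/\delta)\le9n+4\eta n\le85\eta n$. ∎

### 5.4 Proof of Theorem 5.1

If $n=0$, then $\mathbf P\{N_{\mathsf{MS}}>0\}=\rho\le\mathbf P\{N_\pi>0\}$. So let $n\ge1$ and $\delta=\mathbf P\{N_\pi>n\}$.

The number of nonempty clusters is a sum of independent indicators with mean at most $\mu$. It is therefore at least $i$ with probability at most $(e\mu/i)^i$. For $i=200(n+1)\le400n$, Lemma 5.5 bounds this probability by
$$\Big(\frac{\mu}{64(n+1)}\Big)^{200(n+1)}\le\frac\delta2.$$

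Lemmas 5.5 and 5.6 give $\mu\le14n$ and $\Sigma\le190n$. Apply Lemma 5.4 with $t=288\cdot85n$. By Lemma 5.7, except with probability $\delta/2$,
$$\sum_j(K_j-1)^+\le(72\cdot204+288\cdot85)\,n=39168\,n.$$
Hence $\mathbf P\{\sum_jK_j>40000n\}\le\delta$ for every $\omega$-rounding. Lemma 4.4 transfers this bound to M-SERPT. ∎

## 6 Additional Implications

### 6.1 Nonlinear Holding Costs

**Corollary 6.1.** *For every blind policy $\pi$ and every increasing $f\ge0$,*
$$\mathbf E[f(N_{\mathsf{MS}})]\le2\,\mathbf E[f(CN_\pi)].$$
*If $f$ is also convex, then $\mathbf E[f(N_{\mathsf{MS}})]\le\mathbf E[f(2CN_\pi)]$. In particular, $\|N_{\mathsf{MS}}\|_p\le2C\|N_\pi\|_p$ for all $p\ge1$.*

*Proof.* Let $b_\pi(\delta)=\min\{n\ge0:\mathbf P\{N_\pi>n\}\le\delta\}$. Theorem 5.1 gives $b_{\mathsf{MS}}\le Cb_\pi$ on $(0,1/2]$. Since $b_{\mathsf{MS}}$ is decreasing,
$$\mathbf E[f(N_{\mathsf{MS}})]=\int_0^1f(b_{\mathsf{MS}}(\delta))\,d\delta\le2\int_0^{1/2}f(Cb_\pi(\delta))\,d\delta\le2\,\mathbf E[f(CN_\pi)].$$
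For convex $f$, we may assume $f(0)=0$, and then $2f(v)\le f(2v)$. ∎

M-SERPT is FB when $r_{\mathsf S}$ is strictly increasing, and it is FCFS when $r_{\mathsf S}$ is maximized at age 0. These policies inherit Theorem 5.1 in those cases. So up to a constant factor, the upper-percentile optimality given by [10] extends from hazard rate conditions to mean residual lifetime conditions.

### 6.2 The Decay Rate of the Tail

Far into the tail, the same lemmas give a small constant. Define the *decay rate* of a policy as
$$\eta_\pi=\sup\{\beta\ge0:\mathbf E[e^{\beta N_\pi}]<\infty\}=\liminf_{n\to\infty}\frac{-\log\mathbf P\{N_\pi>n\}}n .$$

**Theorem 6.2.** *In any M/G/1 queue with $\rho<1$, every blind policy $\pi$ satisfies*
$$\eta_\pi\le\min\Big\{6,\ 4+4\sqrt{e^{\eta_\pi}-1}\Big\}\cdot\eta_{\mathsf{MS}}.$$

*Proof.* **Step 1 (bounding $\eta_\pi$).** For each cutoff $x$, Lemma 2.1(b) and (2.1) give
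$$\infty=\mathbf E[e^{\gamma_xV_x}]\le\mathbf E[(1+w(x))^{N_\pi}].$$
So $\eta_\pi\le\eta$, and we may assume $\kappa>0$.

It now suffices to prove that $\eta_{\mathsf{MS}}\ge\beta$, where $\beta=\log(1+h(\kappa))$. Indeed, with $k=e^{\eta_\pi}-1$, we have $\beta\ge\log(1+h(k))$. This is at least $\eta_\pi/6$ by (5.1), and at least $\eta_\pi/(4+4\sqrt k)$ by concavity of the logarithm.

**Step 2 (admitted pairs).** Let $s=\sqrt{1+\kappa}$ and $t=\kappa/(2s)$. By Lemma 5.3, we may apply Lemma 5.2 with $k=\kappa$ at every threshold of a rounding. So $z$ admits $(\gamma_z/2,\beta)$, and
$$g_{t/m(y)}(y)\ge\frac{\kappa(2s-1)}{4s(s+\sqrt\kappa)}\ge h(\kappa).$$
The last inequality is equivalent to $(s-1)(1+\sqrt\kappa-s)\ge0$. Thus $y$ admits $(t/m(y),\beta)$.

Fix $\alpha\in(0,1)$, and consider roundings with $\omega^2\le1/\alpha$. Lemma 5.3 gives $k_j\ge2\alpha t$. So $\theta_j=\alpha^2t/m(y)$ is at most $\alpha\gamma_z/2$. By convexity, $y$ admits $(\theta_j,\alpha^2\beta)$. Lemma 4.2 yields
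$$\log\mathbf E\big[e^{\alpha^2\beta\sum_jK_j}\big]\le\frac{e^\beta}{1-\alpha}\sum_jp_j\,\mathbf E[e^{\theta_jY_j}].$$

**Step 3 (a uniform bound on the sum).** In a short level, (5.3) gives $\theta_jY_j\le\sqrt{2t}$. So short levels contribute at most $\mu e^{\sqrt{2t}}$.

In any level, $p_j\mathbf E[e^{\gamma_zY_j}]=\bar\rho_{\gamma_z}(y)/\bar\rho(y)\le1$. By Cauchy–Schwarz, $p_j\mathbf E[e^{\theta_jY_j}]\le\sqrt{p_j}$. Across a long level, the quantity
$$\bar\rho(a)-(1-\rho)=\lambda\bar F(a)r_{\mathsf S}(a)$$
is multiplied by at most $\omega/2\le2/3$. So the $i$th long level has $p_j\le(2/3)^{i-1}/(1-\rho)$, and these square roots have a bounded sum.

The bound does not depend on the rounding, so Lemma 4.4 gives $\eta_{\mathsf{MS}}\ge\alpha^2\beta$. Let $\alpha\to1$. ∎

## 7 Lower Bounds on the Approximation Ratio

### 7.1 M-SERPT Can Lose a Factor of 4

The example that costs M-SERPT a factor of 2 in the mean [17, Section 7] costs it a factor of 4 in the tail.

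**Proposition 7.1.** *There is a sequence of queues and blind policies $\pi$ along which $\eta_\pi\to0$ and $\eta_\pi/\eta_{\mathsf{MS}}\to4$.*

*Proof.* Let $X$ equal $1-\varepsilon$, $1$, and $1+1/\varepsilon$ with probabilities $1-\varepsilon$, $\varepsilon-\varepsilon^2$, and $\varepsilon^2$. Let $\rho=1-\varepsilon^{3/2}$ and $\varepsilon\to0$. Then $\lambda\to1$. At both ages $1-\varepsilon$ and $1$, we have $\bar\rho\sim\varepsilon$ and $\tau\to1/2$. Also, $\tau(x_{\max})\to1$ and $m(1)\sim1/\varepsilon$. Lemma 2.1(c) with $R=x$ gives $\gamma_1\sim2\varepsilon$ and $\gamma_{x_{\max}}\sim\varepsilon^{3/2}$.

**Step 1 (a good policy).** Let $\pi$ be the level policy with thresholds $0,1,x_{\max}$. Fix $0<c<c'<2$ and let $\beta=c\varepsilon$. For small $\varepsilon$, Definition 4.1 and (2.3) give the following.

- Age 0 admits $(\lambda(e^\beta-1),\beta)$, and age 1 admits $(c'\varepsilon,2\varepsilon)$.
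- Age 1 admits $(\varepsilon^{3/2}/2,\beta)$, and $x_{\max}$ admits $(\gamma_{x_{\max}},2\varepsilon)$.

Lemma 4.2 applies to both levels, so $\eta_\pi\ge c\varepsilon$.

**Step 2 (M-SERPT).** Let $a=1-\varepsilon$. The M-SERPT rank is $1+\varepsilon^2$ before age $a$ and at least $1+\varepsilon$ from then on. So $N_{\mathsf{MS}}\ge M$, where $M$ counts the jobs larger than $a$ that have arrived in the current busy period of $V_a$.

Let $L$ be this count for a complete busy period, and let $\Gamma=\mathbf E[s^L]$ for some $s>1$. The large jobs in a busy period find $M=0,\dots,L-1$ on arrival. Since Poisson arrivals see time averages,
$$\mathbf E[s^M]=\frac{\Gamma-1}{(s-1)\mathbf E[L]}.$$
So if $\mathbf E[s^{N_{\mathsf{MS}}}]<\infty$, then $\Gamma<\infty$. The branching structure of a busy period gives
$$\Gamma=\mathbf E\big[s^{\mathbf 1(X>a)}e^{\lambda(\Gamma-1)(X\wedge a)}\big].$$
This says that $a$ admits $(\theta,\log s)$ with $\theta=\lambda(\Gamma-1)$. Therefore
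$$s-1\le g_\theta(a)\le\frac{\theta(\bar\rho(a)-\theta\tau(a))}{\lambda\bar F(a)}\le\frac{\bar\rho(a)^2}{4\lambda\bar F(a)\tau(a)}\sim\frac\varepsilon2 .$$

Hence $\eta_{\mathsf{MS}}\le(1/2+o(1))\varepsilon$, and $\liminf\eta_\pi/\eta_{\mathsf{MS}}\ge4$. Theorem 6.2 then gives both $\eta_\pi\to0$ and the matching upper bound. ∎

It follows that Theorem 5.1 is false for any $C<4$.

### 7.2 No Policy Is Stochastically Minimal

**Proposition 7.2.** *There is an M/G/1 queue in which no blind policy has a queue length stochastically smaller than that of every other blind policy.*

*Proof.* Let $\lambda=1/100$. Let $X=1$, except that with probability $1/200$ we add an exponential variable of mean $1/2$.

Consider the level policy with thresholds $0,1,\infty$, and let $\beta=\log301$. Direct calculation gives $g_3(0)=300$, $g_4(1)>1200$, $g_{1/2}(1)>5000$, and $\bar\rho_1(\infty)>0$. So Lemma 4.2 applies to level 1 with the pairs $(3,\beta)$ and $(4,\log1200)$, and to level 2 with the pairs $(1/2,\beta)$ and $(1,2\beta)$. This policy therefore has $\mathbf E[301^N]<\infty$.

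A stochastically minimal policy $\pi$ would also minimize the mean. With $u_i$ the ages of the jobs present, write
$$r_{\mathsf S}(0)\,\mathbf E[N_\pi]=\mathbf E\Big[\sum_ir_{\mathsf S}(u_i)\Big]+\mathbf E\Big[\sum_i\big(r_{\mathsf S}(0)-r_{\mathsf S}(u_i)\big)\Big].$$
The first term is the mean workload, which FCFS minimizes. Here $r_{\mathsf S}(u)<r_{\mathsf S}(0)$ for all $u>0$, and a job ages at rate at most 1. So the second term is at least
$$\int_0^\infty\lambda\bar F(u)\big(r_{\mathsf S}(0)-r_{\mathsf S}(u)\big)\,du.$$
Equality holds exactly when started jobs run to completion at full rate, as they do under FCFS.

Thus $\pi$ is nonpreemptive, and every job that arrives during a service must wait. This gives
$$\mathbf E[201^{N_\pi}]\ge\int_0^\infty\lambda\bar F(u)e^{200\lambda u}\,du=\infty,$$
which contradicts stochastic minimality. ∎

## 8 Why Closing the Gap Is Hard

The best constant in Theorem 5.1 lies between 4 and 40000. We have not optimized the arithmetic, but the method is also inherently lossy. It bounds three causes of a long queue separately, each by a different argument, and then adds the bounds. A small constant probably requires treating them together.

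Percentiles below the median pose a different problem. Theorem 5.1 implies $\mathbf P\{N_{\mathsf{MS}}>Cn\}\le2\,\mathbf P\{N_\pi>n\}$ for every $n$. Removing the factor 2 would require comparing the probabilities that the queues are unusually *short*. In heavy traffic this can require many clusters to be empty at once, so losing a constant factor per cluster is not affordable.

## 9 Conclusion

Without job sizes, no policy is stochastically minimal in general. M-SERPT is nevertheless within a universal factor of every blind policy at every percentile of queue length from the median upward, and within a factor of 6 in decay rate. Two questions remain open: whether the percentile bound extends below the median, and what the best constants are.

## A Deferred Proofs

### Proof of Lemma 2.1

(a) Let $Z$ be distributed as $(X\wedge x-u\mid X>u)$. By assumption, $\int_t^\infty\mathbf P\{Z>v\}\,dv\le R\,\mathbf P\{Z>t\}$ for all $t\ge0$. Let $I=\int_0^\infty e^{\theta t}\mathbf P\{Z>t\}\,dt$, which is finite because $Z$ is bounded. Integration by parts gives $I\le R+\theta RI$. So $\mathbf E[e^{\theta Z}]=1+\theta I\le1/(1-\theta R)$. The second statement follows by taking $\theta=\gamma$, and is trivial if $\gamma R\ge1$.

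(b) In reversed time, $V_x=\sup_v(A_x(v)-v)$. The martingale $e^{\gamma(A_x(v)-v)}$ tends to 0, and it is bounded up to the first passage over $t$. Optional stopping gives
$$1=e^{\gamma t}\,\mathbf P\{V_x>t\}\,\mathbf E[e^{\gamma O}\mid V_x>t],$$
where $O$ is the overshoot. Given the distance $u$ to level $t$ just before passage, $O$ is distributed as $(X\wedge x-u\mid X>u)$. So the last factor lies in $[1,1+w(x)]$.

(c) Integrate (b) and use (a).

(d) By (a) and (b), $\mathbf P\{V_x>1/(8\gamma)\}\ge(7/8)^2\ge3/4$. This event therefore has conditional probability at least $1/2$ given $\mathcal E$. ∎

### Proof of Lemma 4.4

**Step 1 (construction).** Let $a_0=0$ and $a_j=\inf\{a:r(a)>\omega r(a_{j-1})\}$, with $a_j=x_{\max}$ if the set is empty. Right-continuity of $r_{\mathsf S}$ gives $a_j>a_{j-1}$. It also gives $r_{\mathsf S}(a_j)=r(a_j)\ge\omega r(a_{j-1})$ whenever $a_j<x_{\max}$. By (2.2), $m$ attains its maximum over $[0,a_j]$ at $a_j$, as observed in [17].

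If $x_{\max}<\infty$, then $r$ is bounded, so the sequence ends at $x_{\max}$ and is an $\omega$-rounding. If $x_{\max}=\infty$, there are two cases.

- If the sequence is infinite, it tends to $\infty$ because $r$ is locally bounded. We stop it at a large term.
- If it ends at $\infty$, we replace the last term by the first age at which $m$ is at least a large given value. Such an age exists because $m$ is right-continuous, locally bounded, and unbounded by (2.2).

This gives roundings with $\omega\to1$ and $a_J\to x_{\max}$.

**Step 2 (convergence).** We use the tagged-job description of policies with increasing rank [16; 15, Section 4.1]. A job of size $x$ departs once the time since its arrival equals the sum of

- its own size $x$,
- the $z(x)$-truncated workload it found, and
- the $y(x)$-truncated sizes of all later arrivals so far.

For M-SERPT, $y(x)=\inf\{a:r(a)\ge r(x-)\}$ and $z(x)=\inf\{a:r(a)>r(x-)\}$, where an empty infimum is $x_{\max}$. For a level policy, these ages are the thresholds with $a_{j-1}<x\le a_j$.

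By construction, $a_{j-1}\le y(x)$ and $r(a_{j-1})\le r(x-)\le\omega r(a_{j-1})$. Also, $a_j\ge z(x)$ unless $a_j$ is the replaced last term, and $r(a_j-)\le\omega r(x-)$. Hence $a_{j-1}\to y(x)$ and $a_j\to z(x)$ along our sequence.

The busy period containing time 0 has finitely many jobs. Eventually all their sizes are at most $a_J$, and then every job present belongs to a cluster. Consider a job present at time 0 under M-SERPT. Almost surely, the sum above exceeds the elapsed time by a positive margin throughout its stay up to time 0. This is because ties between its departure and an arrival, or time 0, have probability zero. The sums for the roundings converge uniformly on this interval, so the job is eventually present under the roundings too. ∎

### Proof of Lemma 5.5

This proof does not use blindness. Write $\ell=n+1$.

**Step 1 (reduction to late jobs).** Give a job that arrived at time $-t$ the due date $t$. Reversing time shows that the jobs completed by time 0 can all meet these due dates on one machine.

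The Moore–Hodgson algorithm scans jobs in order of due date and keeps each one. Whenever the total kept size exceeds the current due date, it discards the largest kept job. On any finite instance, it discards the fewest jobs needed for the rest to meet their due dates [8]. So $N_\pi\ge D$, where $D$ is the total number of discards.

Let $B_i$ be the largest size scanned up to the $i$th discard. Set $B_0=0$, and $B_i=\infty$ if $D<i$. Just after the $i$th discard, the current due date exceeds the kept size by at most $B_i$.

Let $\overline W_{x'}$ be the supremum of arriving work minus elapsed time, taken before the first job larger than $x'$. If this quantity, measured from the $i$th discard, exceeds $B_i$, another discard occurs before any such job is scanned. By the strong Markov property, for $x\le x'$,
$$\mathbf P\{B_{i+1}\le x'\mid\text{scan up to discard }i\}\ge q(x,x'):=\mathbf P\{\overline W_{x'}>x\}\quad\text{on }\{B_i\le x\}.\tag{A.1}$$

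**Step 2 (the law of $\overline W_{x'}$).** Let
$$\nu=\lambda\bar F(x'),\qquad\varphi(\beta)=\beta-\lambda\mathbf E[1-e^{-\beta X};X\le x'].$$
The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi'(0)=\bar\rho(x')+\nu x'>0$. Let $\vartheta\ge0$ solve $\varphi(\vartheta)=\nu$. Let $d=\varphi(\vartheta)/\vartheta$, read as $\varphi'(0)$ if $\nu=0$.

The variable $\overline W_{x'}$ is the supremum of a spectrally positive Lévy process killed independently at rate $\nu$. The Wiener–Hopf factorization [3, Chapter VII; 7, Section 6.5.2] states that
$$\mathbf E[e^{-\beta\overline W_{x'}}]=d\cdot\frac{\beta-\vartheta}{\varphi(\beta)-\varphi(\vartheta)}.\tag{A.2}$$
The right side equals $d/(1-\int e^{-\beta v}H(dv))$, where
$$H(dv)=\lambda\,\mathbf E[e^{-\vartheta(X-v)};\,v<X\le x']\,dv.$$
So $\overline W_{x'}$ is generated by independent trials. Each trial stops with probability $d$, and otherwise adds a step according to $H$, which has mass $1-d$. One step larger than $x$ is enough to exceed $x$, so
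$$q(x,x')\ge\frac{H(x,\infty)}{d+H(x,\infty)}.\tag{A.3}$$

**Step 3 (bounding $\mu$).** Let $f(x)=1-\lambda x\,\mathbf E[1-e^{-X/x}]$. This decreases continuously from $f(0)=1$ to $f(\infty)=1-\rho$. We have
$$f(x')=1-\rho+\lambda x'\,\mathbf E[X/x'-1+e^{-X/x'}]\ge\nu x'/e.$$
If $\vartheta\le1/x'$, convexity gives $d\le x'\varphi(1/x')\le f(x')+\nu x'$. Otherwise, $d=\nu/\vartheta\le\nu x'$. In both cases, $d\le(1+e)f(x')$.

By convexity, the slope of $\varphi$ between $\vartheta$ and $1/x$ is at least $x\varphi(1/x)\ge f(x)$. So (A.2) gives
$$1-q(x,x')\le e\,\mathbf E[e^{-\overline W_{x'}/x}]\le11\,\frac{f(x')}{f(x)}.$$
The resulting bound also holds for $x=0$, where $1-q=d$.

Let $\xi_i=-\log f(B_i)\in[0,\mu]$. By (A.1), $\mathbf P\{\xi_{i+1}-\xi_i>v\}\le11e^{-v}$ for all $v\ge0$. So each increment has mean at most $1+\log11<3.5$. If $D\le n$, then $\xi_\ell=\mu$, and this happens with probability at least $1/2$. Hence $\mu/2\le\mathbf E[\xi_\ell]\le3.5\ell$, which is the first claim.

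**Step 4 (bounding $\delta$).** Let $\Delta=\mu/(8\ell)$, which is less than 1 by Step 3. We must show that $\delta\ge(\Delta/8)^{2\ell}$.

Choose $0=x_0<\dots<x_\ell<x_{\max}$ with $\bar\rho(x_i)=e^{-i\Delta}$. If $\gamma_{x_i}x_i\le2\log(8/\Delta)$ for some $i\ge1$, then (2.6) gives the claim.

Otherwise, take $x=x_{i-1}$ and $x'=x_i$ for any $i\ge1$. Since $2\log(8/\Delta)>4$, inequality (2.5) gives $\nu x'\le\Delta\bar\rho(x')/8$, and Lemma 2.1(c) gives $\tau(x')\le x'\bar\rho(x')$. From $\nu\ge\vartheta\varphi'(0)$ we get $\vartheta x'\le1/8$. Therefore
$$d\le\varphi'(0)+\vartheta\tau(x')\le\tfrac54\bar\rho(x'),$$
$$H(x,\infty)\ge e^{-1/8}\big(\bar\rho(x)-\bar\rho(x')-\nu x'\big)\ge\tfrac34\Delta\,\bar\rho(x').$$
By (A.3), $q(x_{i-1},x_i)\ge3\Delta/8$. Applying (A.1) $\ell$ times gives
$$\delta\ge\mathbf P\{D\ge\ell\}\ge(3\Delta/8)^\ell\ge(\Delta/8)^{2\ell}.\qquad∎$$
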